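# Redundancy of 2CNF Formulae: Transitive Reduction and Small Equivalent Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that checking the redundancy of a 2CNF formula with $n$ variables and $m$ clauses is equivalent, under linear-time reductions, to detecting a transitive edge in an acyclic graph with $O(n)$ nodes and $O(m)$ edges. Liberatore's bound $O(nm)$ thereby drops to $O(\min\{n^{\omega+\varepsilon},\,nm/\log n\})$, where $\omega$ is the exponent of matrix multiplication. The same time suffices for listing all redundant clauses and, if the formula is consistent, for finding an irredundant equivalent subset (I.E.S.). The smallest I.E.S. of a consistent formula can be approximated within exactly the same constant ratios as the smallest strongly connected spanning subgraph, and hence within $3/2$. When all cycles are over variables whose values the formula implies, this problem is still NP-hard but has an approximation scheme. It is polynomial if these cycles also have logarithmic length.

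## 1 Introduction

The redundancy of 2CNF formulae was investigated by Liberatore [Lib08], following his work on general CNF formulae [Lib05]. A clause is redundant if the other clauses entail it. Deleting such clauses one at a time, until none is left, produces an irredundant equivalent subset (I.E.S.), which simplifies a formula without rewriting any clause. Neighboring subjects are the practical computation of such subsets [BJLM12], the computation of the literals implied by a 2CNF formula [BKV], and minimal unsatisfiability. For inconsistent 2CNF formulae, Kullmann and Clewer [KC26] check redundancy in linear time, and Buresh-Oppenheim and Mitchell [BM06] find a smallest I.E.S. in polynomial time. For arbitrary consistent 2CNF formulae, the results of [Lib08] on these two problems are the best we know of.

We begin with redundancy checking, which is done in time $O(nm)$ in [Lib08] for formulae with $n$ variables and $m$ clauses. We prove that it is equivalent to detecting a transitive edge in an acyclic graph. The reductions take linear time and preserve both parameters up to constant factors, so that a faster algorithm for either problem is a faster algorithm for the other. With known graph algorithms, the running time is

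$$O(\min\{n^{\omega+\varepsilon},\ nm/\log n\})$$

for every fixed $\varepsilon>0$. This is $o(nm)$ at every density, and replaces a cubic bound on dense formulae. It is known that $\omega<2.372$ [ADV+25], and a recent preprint gives $\omega\le 9/4$ [Ope26].

We obtain the same bound for listing all redundant clauses, for checking the uniqueness of the I.E.S., and for finding an I.E.S. of a consistent formula. Testing the clauses one by one takes time $O(m^2)$ for these tasks.

Transitive reduction has long been used to simplify binary clauses [HJB10, CH11]. By itself it does not decide redundancy when the formula implies literals. Consider

$$\{\neg a\vee b,\ \neg b\vee a,\ \neg b\vee c,\ \neg c\vee b,\ \neg a\vee\neg b\}.$$

Removing any clause changes the reachability relation of the implication graph. Yet $\neg b\vee c$ is redundant, because the other clauses imply $\neg b$. Most of our work concerns the clauses that contain implied literals.

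The second subject is the size of the smallest I.E.S. For consistent formulae, Liberatore proves this problem polynomial in the absence of cycles, and NP-complete in their presence, whether or not literals are implied. We show that these two hard cases are of different difficulty. For consistent formulae:

1. if all cycles are over variables whose values are implied, an I.E.S. within a factor $1+\varepsilon$ of the smallest can be found in time $2^{O(1/\varepsilon)}m^{O(1)}$;

2. under the same condition, additive error $O(n/\log n)$ can be achieved in polynomial time, while additive error $n^{1-\varepsilon}$ is NP-hard;

3. if these cycles also have length $O(\log n)$, a smallest I.E.S. can be found in polynomial time;

4. with no condition on cycles, the constant ratios achievable in polynomial time are those achievable for the smallest strongly connected spanning subgraph.

The last problem has a $3/2$-approximation [Vet01, BDK09], and no approximation scheme unless P = NP [KRY95]. We do not treat Horn formulae or the presence of a given clause in some I.E.S.

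## 2 Preliminaries

A 2CNF formula $\Pi$ is a set of nontautological clauses of one or two literals. We read a unit clause $l$ as $l\vee l$. All $n$ variables occur in the $m$ clauses, so that $n\le 2m$. Algorithms are deterministic and run on a random access machine with words of logarithmic length. Numbered results of [Lib08] refer to its arXiv version.

**Definition 1 ([Lib05])** *A clause $\gamma\in\Pi$ is redundant if $\Pi\setminus\{\gamma\}\models\gamma$, and $\Pi$ is redundant if one of its clauses is. An I.E.S. of $\Pi$ is a subset that is equivalent to $\Pi$ and not redundant.*

Graphs are directed, without loops or parallel edges. Cycles are simple, and may have length two. A *component* is a strongly connected component; it is a *sink* if no edge leaves it. The *condensation* is the acyclic graph obtained by contracting every component.

### 2.1 Implication Graphs and Transitive Reduction

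The graph $G(\Pi)$ has the literals as nodes, and the edges $\neg l\to l'$ and $\neg l'\to l$ for each clause $l\vee l'$. We write $l\Rightarrow l'$ if there is a path, possibly empty, from $l$ to $l'$. This is equivalent to $\neg l'\Rightarrow\neg l$. In particular, negating the literals of a component $S$ gives a component $\neg S$.

**Property 1** *Consistency can be checked, and a model found, in linear time. If $\Pi$ is consistent, then $S\neq\neg S$ for every component $S$. In this case, for a set of literals $L$, the formula $\Pi\cup L$ is inconsistent if and only if $l\Rightarrow\neg l'$ for some $l,l'\in L$, possibly equal.*

The first two claims are from [APT79]. The third is standard: if no such pair exists, the literals reachable from $L$ include no opposite pair, and making them true in any model of $\Pi$ gives a model of $\Pi\cup L$.

An edge of an acyclic graph is *transitive* if a path of length at least two joins its tail to its head. Deleting all such edges gives the *transitive reduction*. By a *call* we mean the computation of the transitive reduction of an acyclic graph with $O(n)$ nodes and $O(m)$ edges.

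**Property 2** *A call takes time $O(\min\{n^{\omega+\varepsilon},nm/\log n\})$ for every fixed $\varepsilon>0$.*

The first bound follows from the reduction to Boolean matrix multiplication in [AGU72]. For the second, compute the set of proper descendants of each node as a bit vector, in reverse topological order. An edge $u\to v$ is transitive when $v$ is in the union of these sets over the successors of $u$.

The next lemma adapts a construction of [AGU72].

**Lemma 1** *Given a graph with $O(n)$ nodes and $O(m)$ edges, any $O(m)$ reachability queries can be answered in time $O(m)$ plus one call.*

*Proof.* Pass to the condensation. For each node $x$ add nodes $x^-,x^+$ and edges $x^-\to x$ and $x\to x^+$. For each query $(x,y)$ add the edge $x^-\to y^+$. The new nodes are sources and sinks, so this edge is transitive exactly when $x\Rightarrow y$. □

### 2.2 Formulae Implying Literals

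In Sections 2.2–2.4, $\Pi$ is consistent. A literal $l$ is *forced* if $\Pi\models l$, *failed* if $\Pi\models\neg l$, and *free* otherwise. By Property 1, $l$ is failed exactly when $l\Rightarrow\neg l$. One call therefore classifies all literals.

NOTATION: $F$ is the set of failed literals, $f=|F|$, and $\Pi_0$ is the set of clauses whose literals are all free.

The graph $G(\Pi_0)$ is taken over all free literals. If a clause contains a failed literal, its other literal is forced. Every clause outside $\Pi_0$ is therefore of one of three kinds:

1. a *link* $\neg a\vee b$, with $a,b\in F$;
2. an *exit* $\neg a\vee l$ from $a\in F$, with $l$ free;
3. a *conflict* $\neg a\vee\neg b$, with $a,b\in F$, possibly equal.

NOTATION: for $H\subseteq\Pi\setminus\Pi_0$, the graph $D(H)$ has nodes $F$ and an edge $a\to b$ for every link $\neg a\vee b$ of $H$. We write $D$ for $D(\Pi\setminus\Pi_0)$.

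Predecessors of failed literals are failed, and successors of forced literals are forced. The components of $G(\Pi)$ made of failed literals are thus the components of $D$. Those made of free literals are the components of $G(\Pi_0)$.

**Definition 2** *A clash on $a,b\in F$, where $a=b$ is allowed, is either a set $\{\neg a\vee\neg b\}$ of one conflict, or a set $\{\neg a\vee l,\neg b\vee l'\}$ of exits such that $l\Rightarrow\neg l'$ in $G(\Pi_0)$. It is inside a set $X\subseteq F$ if $a,b\in X$.*

The two exits of a clash are distinct, since $l\Rightarrow\neg l$ is impossible for a free literal.

**Lemma 2** *Let $\Gamma$ be a set of exits and conflicts of $\Pi$, and let $X\subseteq F$. If $\Gamma$ contains a clash inside $X$, then $\Pi_0\cup\Gamma\cup X$ is inconsistent. Otherwise, $\Pi_0\cup\Gamma$ has a model in which the true literals of $F$ are exactly those of $X$.*

*Proof.* The first claim follows from the definition. For the second, let $L$ be the set of free literals occurring in the exits of $\Gamma$ from $X$. By Property 1 and the absence of clashes, $\Pi_0\cup L$ has a model over the free variables. Extend it by making $X$ true and $F\setminus X$ false. All exits of $\Gamma$ are satisfied. So are its conflicts, because none is inside $X$. □

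**Definition 3** *A set $H\subseteq\Pi\setminus\Pi_0$ is sufficient if it contains a clash inside every sink component of $D(H)$.*

That $\Pi_0$ can be separated from the other clauses is shown in [Lib08, Corollary 3]. The following lemma adds an exact condition on these other clauses.

**Lemma 3** *A set $\Pi'\subseteq\Pi$ is equivalent to $\Pi$ if and only if $\Pi'\cap\Pi_0\equiv\Pi_0$ and $H=\Pi'\setminus\Pi_0$ is sufficient.*

*Proof.* Let $\Pi'\equiv\Pi$. Take a model of $\Pi'\cap\Pi_0$ over the free variables and make all of $F$ false. The result satisfies $\Pi'$, and hence $\Pi_0$. This proves the first condition. If $H$ has no clash inside a sink component $X$ of $D(H)$, apply Lemma 2 to $X$ and to the exits and conflicts of $H$. The resulting model also satisfies the links of $H$, since none leaves $X$. It is a model of $\Pi'$ with a true failed literal, a contradiction.

Conversely, assume the two conditions and take a model of $\Pi'$. It satisfies $\Pi_0$. If it makes some $a\in F$ true, it makes true a whole sink component of $D(H)$ reachable from $a$, contrary to Lemma 2. It therefore satisfies all forced literals, and so all clauses outside $\Pi_0$. □

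In particular, supersets of sufficient sets are sufficient, and there is a clash inside every sink component of $D$. An I.E.S. of $\Pi$ is the union of an I.E.S. of $\Pi_0$ and an inclusion-minimal sufficient set, and the two can be chosen independently.

### 2.3 The Free Clauses

From every pair $S,\neg S$ of components of $G(\Pi_0)$ select one, and call the subgraph it induces a *block*. The edges of the blocks correspond one-to-one to the clauses of $\Pi_0$ whose edges are inside components.

Every other clause of $\Pi_0$ gives two edges $S\to T$ and $\neg T\to\neg S$ of the condensation. They are distinct, since $T=\neg S$ would make the literals of $S$ failed. The clauses giving the same pair of edges form a *bundle*. The two edges are either both transitive or both not; in the second case the bundle is *essential*.

The following is the analysis of [AGU72], restated for clauses.

**Lemma 4** *A set $\Sigma\subseteq\Pi_0$ is equivalent to $\Pi_0$ if and only if it contains a strongly connected spanning subgraph of every block and a clause of every essential bundle.*

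*Proof.* No subset of $\Pi_0$ implies a literal. By Property 1, $\Sigma\equiv\Pi_0$ therefore means that $G(\Sigma)$ and $G(\Pi_0)$ have the same reachability relation. This requires each component to remain strongly connected, and each nontransitive edge of the condensation to remain represented. These conditions also suffice, because a longest path between two nodes of the condensation has no transitive edge. □

### 2.4 Connectors and Skeletons

A *connector* of two nodes $a,b$ is a strongly connected subgraph containing both. It is *minimal* if, after the deletion of any one of its edges, $a$ and $b$ no longer reach each other both ways. For $a=b$, the only minimal connector is the node itself.

**Lemma 5** *In a strongly connected graph, a minimal connector of two given nodes can be found in linear time.*

*Proof.* Let $a\ne b$. Take a simple path $P=(p_0,\ldots,p_t)$ from $a$ to $b$ and a simple path $Q$ from $b$ to $a$. Cut $Q$ into segments at the nodes of $P$. A segment from $p_j$ to $p_i$ with $i<j$ *covers* the edges of $P$ between $p_i$ and $p_j$. Every edge of $P$ is covered, since $Q$ starts after it and ends before it.

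Select a smallest family of segments covering all edges of $P$. The greedy algorithm for covering with intervals does this in one scan. The union $K$ of $P$ and the selected segments is strongly connected.

The interiors of the segments are disjoint from each other and from $P$, and the selected segments all lead backwards. Deleting an edge of $P$ from $K$ therefore makes $b$ unreachable from $a$. Deleting an edge of a segment leaves an edge of $P$ uncovered, and makes $a$ unreachable from $b$. □

The next definition extends the choices made in [Lib08, Lemma 15 and Section 5.2].

**Definition 4** *A skeleton consists of:*

1. *for each sink component $S$ of $D$, a clash $C_S$ on some $a,b\in S$, and the links of a connector $K_S$ of $a,b$ in $D$;*
2. *for each literal of $F$ outside these connectors, one outgoing link, chosen so that following these links always leads to a connector.*

Every choice of clashes and connectors extends to a skeleton in linear time, by a backward search from the connectors.

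NOTATION: $\mu(K)=|E(K)|-|V(K)|+1$, where $E(K)$ and $V(K)$ are the edges and nodes of $K$.

**Lemma 6** *A skeleton is sufficient, and has $f+\sum_S(\mu(K_S)+|C_S|-1)$ clauses. If its connectors are minimal, none of its proper subsets is sufficient.*

*Proof.* The sink components of the graph of a skeleton are its connectors, and each has a clash inside. The count follows from the definition.

Now let the connectors be minimal, and delete one clause. If it is the link of a literal outside the connectors, that literal becomes a sink without a clash. If it belongs to $C_S$, then $K_S$ becomes a sink without a clash. If it is an edge of $K_S$, take a sink component of what remains of $K_S$. This is a sink of the whole graph, and misses $a$ or $b$. The only clash of the skeleton inside $V(K_S)$ is $C_S$, so this sink has no clash. □

### 2.5 Removing One Edge

Let all nodes of a graph be reachable from a root $r$. A node $v$ *dominates* $w$ if it lies on every path from $r$ to $w$. The set $\mathrm{Dom}(v)$ of the nodes dominated by $v$ is the subtree of $v$ in the dominator tree.

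An edge $u\to v$ is a *bridge* if every path from $r$ to $v$ uses it. Equivalently, $v\ne r$ and all other edges entering $v$ start in $\mathrm{Dom}(v)$. Deleting a bridge makes exactly $\mathrm{Dom}(v)$ unreachable from $r$. Deleting any other edge leaves all nodes reachable.

Given a depth-first search tree rooted at $r$, the set $\mathrm{loop}(u)$ consists of the descendants of $u$ that reach $u$ through descendants of $u$ only. It is the subtree of $u$ in a forest called the loop nesting forest.

**Property 3 ([BGK+08, ILS12]; see [GIP20, Section 2])** *The dominator tree, the bridges, the loop nesting forest, and the nearest common ancestors of given pairs of nodes of a tree can be computed in linear time. Deleting an edge of a strongly connected graph destroys strong connectivity if and only if the edge is a bridge of the graph or its reversal is a bridge of the reversed graph, for the same root.*

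In an acyclic graph, we say that a node *represents* the set of sinks it reaches. The following lemma draws on the description, by Georgiadis, Italiano and Parotsidis [GIP20], of the components left by an edge deletion.

**Lemma 7** *Consider a strongly connected graph with node set $S$. For each edge $e=(u,v)$, let $X_e$ be the set of nodes reachable from $u$ without using $e$. In linear time one can build an acyclic graph with $O(|S|)$ nodes and edges, whose sinks are the elements of $S$, and find in it a node representing $S$ and a node representing each $X_e$.*

*Proof.* Fix a root $r$ and list $S$ in a preorder of the dominator tree. Represent all prefixes and suffixes of this list by two chains of nodes. Each set $\mathrm{Dom}(v)$ with $v\ne r$ is an interval of the list, so one further node with at most two edges represents its complement.

Next, take a depth-first search tree $T$ of the reversed graph, rooted at $r$. Represent each $\mathrm{loop}(u)$ of the reversed graph by a node with edges to $u$ and to the nodes for the children of $u$ in the loop nesting forest. We show that every $X_e$ is now represented.

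Suppose that $u$ reaches $r$ without $e$. A simple path from $r$ to $u$ also avoids $e$. Hence $X_e$ is the set reachable from $r$ without $e$. This is $S\setminus\mathrm{Dom}(v)$ if $e$ is a bridge, and $S$ otherwise.

In the other case, the reversal of $e$ is a bridge of the reversed graph, and $v$ is the parent of $u$ in $T$. We claim that $X_e=\mathrm{loop}(u)$. In the original graph, the nodes of $\mathrm{loop}(u)$ are reached from $u$ through descendants of $u$ in $T$. These paths avoid $v$, and hence $e$. Conversely, every path from a node of $X_e$ to $r$ uses $e$, so every node of $X_e$ is a descendant of $u$ in $T$. The paths from $u$ avoiding $e$ stay in $X_e$, which gives $X_e\subseteq\mathrm{loop}(u)$.

Property 3 determines which case applies to each edge. □

## 3 Redundancy Checking

The section is divided as follows.

**The formula is inconsistent.** All redundant clauses are found in linear time.

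**The formula is consistent.** Redundancy reduces to the existence of a transitive edge in one graph. Listing all redundant clauses takes a constant number of calls.

### 3.1 Redundancy Checking: Inconsistent 2CNF Formulae

The existence of a redundant clause can be decided in linear time in this case [KC26]. To list these clauses, we use the algorithm of Ramanujan and Saurabh [RS17]. In time $O(4^kk^4m)$, it finds at most $k$ clauses whose deletion makes a 2CNF formula consistent, or reports that no such set exists.

**Theorem 1** *The redundant clauses of an inconsistent 2CNF formula can be listed in time $O(m)$.*

*Proof.* A clause $\delta$ is irredundant exactly when $\Pi\setminus\{\delta\}$ is consistent. Run the algorithm above with $k=1$. If it finds nothing, all clauses are redundant. Otherwise, it gives a clause $\gamma$ such that $\Pi_1=\Pi\setminus\{\gamma\}$ is consistent. A clause $\delta\in\Pi_1$ is then irredundant in $\Pi$ if and only if $(\Pi_1\setminus\{\delta\})\cup\{l\}$ is consistent for some literal $l$ of $\gamma$. We treat each of these at most two literals separately.

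Let $N$ be the set of literals that are false in a fixed model of $\Pi_1$. It contains $l$. Each clause of $\Pi_1$ has the form $\neg a\vee b$ or $\neg a\vee\neg b$ with $a,b\in N$. Regard a clause of the first form as an edge $a\to b$. Call a clause of the second form *active* in a subset of $\Pi_1$ if it belongs to the subset and $l$ reaches both $a$ and $b$ along edges of the subset.

A subset with an active clause is inconsistent with $l$. A subset without one is consistent with $l$: make true exactly those literals of $N$ that $l$ reaches. In particular, $\Pi_1$ has an active clause.

Deleting a clause of the second form thus restores consistency exactly when it is the only active one. Deleting an edge restores consistency exactly when it is a bridge $u\to v$ of the graph reachable from the root $l$, and every active clause has $a$ or $b$ in $\mathrm{Dom}(v)$.

To test the last condition, for each active clause add $1$ at $a$, add $1$ at $b$, and subtract $1$ at their nearest common ancestor in the dominator tree. The sum over $\mathrm{Dom}(v)$ counts the active clauses with $a$ or $b$ in $\mathrm{Dom}(v)$. All these sums take linear time. □

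### 3.2 Redundancy Checking: Consistent 2CNF Formulae

Our reduction does not compute the failed literals. It finds instead, in linear time, a set of literals that cannot be failed unless the formula is redundant.

**Definition 5** *A component $S$ of $G(\Pi)$ is tight if one of the following holds:*

1. *$S$ is a single literal and exactly one edge leaves it;*
2. *exactly two edges $a\to l$ and $b\to l'$ leave $S$, neither comes from a unit clause, and the subgraph induced by $S$ is a minimal connector of $a,b$.*

**Lemma 8** *A consistent 2CNF formula $\Pi$ is redundant if and only if one of the following holds in $G(\Pi)$:*

1. *some component remains strongly connected after the deletion of one of its edges;*
2. *two different clauses give edges from one component to the same other component;*
3. *the condensation has a transitive edge;*
4. *some component of failed literals is not tight;*
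5. *exactly two edges leave some component, and one of them enters a failed literal.*

*Proof.* We first show that each of Conditions 1–3 gives an edge $u\to v$ and a path from $u$ to $v$ avoiding both $u\to v$ and $\neg v\to\neg u$. The clause $\neg u\vee v$ is then redundant.

Under Condition 1, the path stays in a component $S$, while $\neg v\to\neg u$ is in $\neg S\ne S$. Under Condition 2, the path uses edges inside components and one edge of the other clause. Under Condition 3, let $u\to v$ give the transitive edge $S\to T$, and lift to $G(\Pi)$ a longer path from $S$ to $T$. If the lifted path used $\neg v\to\neg u$, we would have $u\Rightarrow\neg v$ and $\neg u\Rightarrow v$. Hence $\neg v\in S$ and $\neg u\in T$. This is impossible, because the longer path does not use the edge $S\to T$.

Next, let $\Pi$ be irredundant. The set $\Pi\setminus\Pi_0$ contains a skeleton with minimal connectors, and by Lemmas 3 and 6 it equals this skeleton. A component of failed literals is then either one literal with one outgoing link, or a connector with its clash. In the second case there are three possibilities:

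- the clash is a unit clause, and the component is one literal with one outgoing edge;
- the clash is a binary conflict, and two edges leave the component, both entering forced literals;
- the clash consists of two exits, and two edges leave the component, both entering free literals.

Conditions 4 and 5 are therefore false. Each of the five conditions thus implies redundancy.

Finally, assume that all five are false. The formula $\Pi_0$ is irredundant by Lemma 4 and the failure of Conditions 1–3. Every component $S$ of $D$ is tight. If one edge of $G(\Pi)$ leaves $S$, either it is a link, or $S$ is a sink of $D$ whose clash is a unit clause. If two edges leave $S$, neither is a link, since Condition 5 is false. Then $S$ is a sink of $D$ and has a clash inside. This clash is not a unit clause, so it accounts for both edges, and $S$ induces a minimal connector of its literals $a,b$.

It follows that $\Pi\setminus\Pi_0$ is a skeleton with minimal connectors. By Lemmas 3 and 6, $\Pi$ is irredundant. □

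**Theorem 2** *From a 2CNF formula one can build, in time $O(m)$, an acyclic graph with $O(n)$ nodes and $O(m)$ edges that has a transitive edge if and only if the formula is redundant. Conversely, from an acyclic graph with $n$ nodes and $m$ edges one can build, in linear time, a 2CNF formula with at most $n$ variables and $m$ clauses that is redundant if and only if the graph has a transitive edge.*

*Proof.* Inconsistent formulae are decided by Theorem 1. For consistent formulae, test Condition 1 of Lemma 8 by Property 3, and Condition 2 by radix sorting the edges. Whenever these steps settle the question, output a fixed graph with the right answer.

Tightness can be tested in linear total time. Indeed, a component is a minimal connector of $a,b$ exactly when the connector returned by Lemma 5 contains all its edges.

Mark every component that is not tight. Also mark every component entered from a component with exactly two outgoing edges. Condition 4 or 5 holds exactly when a marked component $S$ consists of failed literals, that is, when $S$ reaches $\neg S$.

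For each marked $S$, add to the condensation two new nodes $p_S,q_S$ and the edges $p_S\to S$, $\neg S\to q_S$ and $p_S\to q_S$. No new path between old nodes is created. The first two edges are never transitive, and the third is transitive exactly when $S$ reaches $\neg S$. The graph therefore has a transitive edge exactly when one of Conditions 3–5 holds.

For the converse, take a clause $\neg x\vee y$ for each edge $x\to y$. Both constant assignments are models, so all literals are free. By Lemma 4, the redundant clauses are those of the transitive edges. □

### 3.3 Redundancy Checking: All Redundant Clauses

Two operations on clashes are needed: finding them, and testing many sets for them at once. In the two lemmas below, $\Pi$ is consistent and $F$ is known.

**Lemma 9** *A clash inside every sink component of $D$ can be found in time $O(m)$ plus two calls.*

*Proof.* One scan deals with the sink components having a conflict inside. For each remaining sink component $S$, add to $G(\Pi_0)$ a node $z_S$ with edges to the free literals of the exits from $S$. For every exit $\neg b\vee l'$ from $S$, ask whether $z_S\Rightarrow\neg l'$. Some answer is positive, because there is a clash inside $S$. Fix one such exit. Then ask, for every exit $\neg a\vee l$ from $S$, whether $l\Rightarrow\neg l'$. A positive answer completes a clash. Over all components, each of the two rounds has $O(m)$ queries, and Lemma 1 applies. □

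**Lemma 10** *Let $R$ be an acyclic graph with $O(n)$ nodes and edges whose sinks are the literals of $F$, and let $\Gamma$ be a set of exits and conflicts. In time $O(m)$ plus one call, one can decide for every node of $R$ whether $\Gamma$ contains a clash inside the set it represents.*

*Proof.* Regard the nodes of $R$ outside $F$ as new variables, and let

$$\Phi=\Pi_0\cup\Gamma\cup\{\neg y\vee y'\mid y\to y'\text{ is an edge of }R\}.$$

A model of $\Pi$ satisfies $\Phi$ when the new variables are false. Let $z$ represent $X$. If $\Gamma$ has a clash inside $X$, then $\Phi\cup\{z\}$ is inconsistent by Lemma 2. Otherwise, take the model given by that lemma and make a new variable true exactly when $z$ reaches it in $R$. This satisfies $\Phi\cup\{z\}$. It thus suffices to ask, for every $z$, whether $z\Rightarrow\neg z$ in $G(\Phi)$. □

**Theorem 3** *All redundant clauses of a 2CNF formula can be listed in time $O(m)$ plus a constant number of calls.*

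*Proof.* By Theorem 1, we may assume that $\Pi$ is consistent. Compute $F$. By Lemma 3, a clause of $\Pi_0$ is redundant exactly when it is redundant in $\Pi_0$. Any other clause is redundant exactly when its deletion from $\Pi\setminus\Pi_0$ leaves a sufficient set.

*Clauses of $\Pi_0$.* By Lemma 4, the irredundant ones are the edges needed for the strong connectivity of a block, and the clauses that are alone in an essential bundle. Property 3 and one call find them.

*Exits and conflicts.* Deleting one of them does not change $D$. Choose a clash $C_S$ inside each sink component $S$ by Lemma 9. All exits and conflicts outside these clashes are redundant. A clause of $C_S$ is redundant exactly when some clash inside $S$ avoids it. To test this, delete the first clause of every $C_S$ and apply Lemma 10 to the sink components. The deletions do not interfere, because clashes inside different components share no clause. Restore these clauses and repeat with the second clauses, where they exist.

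*Links.* Let $e=(a,b)$ be a link, and let $S$ be the component of $a$ in $D$. A sink component of $D-e$ not containing $a$ is a sink component of $D$, and has a clash inside. Hence $e$ is redundant exactly when the component of $a$ in $D-e$ is not a sink or has a clash inside. There are two cases.

- If $b\notin S$, this component is $S$. It is not a sink exactly when another link leaves $S$.
- If $b\in S$, this component is the set $X_e$ of Lemma 7, applied to $S$, because every node of $S$ reaches $a$ without $e$. It is not a sink exactly when some link goes from $X_e$ to $F\setminus S$.

Let $R$ be the union of the graphs given by Lemma 7 for all components of $D$. Mark the literals having a link that leaves their component, and propagate the marks backwards in $R$. Together with a count of the links leaving each component, this decides all the conditions on links. One application of Lemma 10 decides all the conditions on clashes. □

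## 4 Irredundant Equivalent Subsets (I.E.S.'s)

The redundant clauses cannot in general be deleted all together, so finding an I.E.S. is a separate problem. For the blocks we use the following result.

**Property 4 ([GKR+91])** *In a strongly connected graph with $s$ nodes and $t$ edges, an inclusion-minimal strongly connected spanning subgraph can be found in time $O(t+s\log s)$.*

**Theorem 4** *An I.E.S. of a consistent 2CNF formula can be found in time $O(m+n\log n)$ plus a constant number of calls.*

*Proof.* Compute $F$ and the essential bundles. Keep one clause of each essential bundle, and apply Property 4 to each block. By Lemma 4, this gives an I.E.S. of $\Pi_0$. Choose clashes by Lemma 9 and minimal connectors by Lemma 5, and extend them to a skeleton. The union of the two parts is an I.E.S. by Lemmas 3 and 6. □

**Corollary 1** *For every fixed $\varepsilon>0$, the following problems on 2CNF formulae can be solved in time $O(\min\{n^{\omega+\varepsilon},nm/\log n\})$: checking redundancy, listing the redundant clauses, checking whether the I.E.S. is unique, and finding an I.E.S. of a consistent formula.*

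*Proof.* Combine Property 2 with Theorems 2–4. Only uniqueness needs a further argument. The I.E.S. is unique exactly when the set $\Sigma$ of irredundant clauses entails $\Pi$ [Lib05]. This holds if $\Sigma$ is inconsistent. Otherwise, by Property 1, it is decided by three reachability queries in $G(\Sigma)$ for each clause of $\Pi$. □

An I.E.S. of an inconsistent formula can also be found in time $O(n^{\omega+\varepsilon})$, for an elementary reason. Two simple paths from some $x$ to $\neg x$ and back give an inconsistent subset with fewer than $4n$ clauses [Lib08, Section 3.1]. Testing these one by one takes time $O(n^2)$.

The calls cannot be replaced by an easier problem. For the formula in the converse part of Theorem 2, listing the redundant clauses or finding an I.E.S. computes the transitive reduction. In terms of $n$, both tasks therefore have the same exponent as Boolean matrix multiplication [AGU72].

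Checking redundancy is at least as hard as detecting a triangle in an undirected graph. Take three copies of the nodes, and edges $u_1\to v_2$, $u_2\to v_3$ and $u_1\to v_3$ for every ordered pair of adjacent nodes $u,v$. A transitive edge exists exactly when there is a triangle.

## 5 Size of I.E.S.

In this section $\Pi$ is consistent, and cycles are those of $G(\Pi)$. The literals of a cycle are all free, all failed or all forced, and the last two kinds of cycles are mirror images of each other. The table summarizes the results.

| Cycles allowed | [Lib08] | This section |
|---|---|---|
| none | polynomial | |
| no free literals, length $O(\log n)$ | | polynomial |
| no free literals | NP-complete | approximation scheme |
| arbitrary | NP-complete | same ratios as strongly connected spanning subgraphs |

NOTATION: $\mathrm{opt}(\Pi)$ is the least number of clauses of an I.E.S., and $h(\Pi)$ is the least size of a sufficient set. The number of essential bundles is $\beta$. For a block $B$, $\sigma(B)$ is the least number of edges of a strongly connected spanning subgraph.

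Any equivalent subset can be reduced to an I.E.S. in polynomial time, so it is enough to produce small equivalent subsets. Lemmas 3 and 4 give

$$\mathrm{opt}(\Pi)=\beta+\sum_B\sigma(B)+h(\Pi).\tag{1}$$

### 5.1 Size of I.E.S.: Sufficient Sets

Liberatore [Lib08, Section 5.2] observes that the cost of implying the forced literals depends on how cycles must be joined to connect two nodes. We express this cost as a distance.

**Definition 6** *The cycle distance $d(a,b)$ of two nodes in the same component is the least $t$ for which there are nodes $a=x_0,\ldots,x_t=b$ such that any two consecutive ones lie on a common cycle.*

**Lemma 11** *Every connector $K$ of $a,b$ satisfies $\mu(K)\ge d(a,b)$. From a sequence $x_0,\ldots,x_t$ as in Definition 6 and its cycles, a connector with $\mu(K)\le t$ can be built in polynomial time.*

*Proof.* An *ear* of a subgraph is a path or cycle whose ends are in the subgraph and whose edges and inner nodes are not. Adding an ear preserves strong connectivity and increases $\mu$ by one.

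A connector $K$ can be built from the node $a$ by adding ears: repeatedly take an unused edge whose tail is already present, and continue along a shortest path back to the current subgraph. The number of ears is $\mu(K)$. Let $y$ be an inner node of the $i$-th ear, and let $x$ be the start of that ear. Closing the ear by a simple path in the earlier subgraph gives a cycle through $x$ and $y$. By induction, $d(a,y)\le d(a,x)+1\le i$. Hence $d(a,b)\le\mu(K)$.

For the second claim, start from $a$ and add $x_1,\ldots,x_t$ in order. If $x_i$ is missing, its cycle with $x_{i-1}$ meets the current subgraph. Following this cycle from $x_i$ in both directions, until the subgraph is met, gives one ear containing $x_i$. □

**Lemma 12** *We have*

$$h(\Pi)=f+\sum_S\ \min_C\ \bigl(d(a,b)+|C|-1\bigr),$$

*where $S$ ranges over the sink components of $D$, $C$ ranges over the clashes inside $S$, and $a,b$ are the literals $C$ is on. Distances are taken in $D$. In particular, $h(\Pi)\ge f$.*

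*Proof.* By Lemmas 6 and 11, some skeleton has the stated size.

Conversely, let $H$ be sufficient. Each literal of $F$ outside the sink components of $D(H)$ has an outgoing link in $H$. Inside each sink component $X$ of $D(H)$, the set $H$ has a clash $C_X$ on some literals $a_X,b_X$. By Lemma 11, it also has at least $|X|-1+d(a_X,b_X)$ links inside $X$. No clause has been counted twice, so

$$|H|\ge f+\sum_X\bigl(d(a_X,b_X)+|C_X|-1\bigr).$$

Every term of this sum is nonnegative, and every sink component of $D$ contains a sink component of $D(H)$. The claim follows. □

### 5.2 Size of I.E.S.: Cycles of Failed Literals

Deciding whether $d(a,b)=1$ is NP-complete ([FHW80]; [Lib08, Theorem 5]). The cycle distance can nevertheless be approximated with a small additive error. We contract long cycles, as Khuller, Raghavachari and Young [KRY95] do for spanning subgraphs. Their problem remains hard when only short cycles are left, whereas the cycle distance can then be computed exactly.

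**Property 5** *In a graph with $s$ nodes, each of the following can be found, or shown not to exist, in time $2^{O(k)}s^{O(1)}$:*

1. *a cycle of length greater than $k$;*
2. *a cycle of length at most $k$ through two given nodes $x,y$.*

The first item is the long directed cycle algorithm of [FLPS16]. The second is color-coding [AYZ95]. One constructs $2^{O(k)}\log s$ colorings with $k$ colors such that every set of at most $k$ nodes receives distinct colors in one of them. For each coloring, dynamic programming finds the paths from $x$ without repeated colors. A state consists of the last node, the set of colors used, and whether $y$ has been visited.

**Lemma 13** *Let $Z$ be a cycle of a strongly connected graph $G$. Let $G'$ result from contracting $Z$ to a node $z$, and let $a',b'$ be the images of two nodes $a,b$. Then:*

1. $d_{G'}(a',b')\le d_G(a,b)+1$;
2. *a connector $K'$ of $a',b'$ in $G'$ yields, in polynomial time, a connector $K$ of $a,b$ in $G$ with $\mu(K)\le\mu(K')+1$.*

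*Proof.* If a node $y$ lies on a cycle meeting $Z$, its image is at cycle distance at most one from $z$. For $y\notin Z$, this is seen by following the cycle from $y$ in both directions until $Z$ is met.

Let $Z_1,\ldots,Z_t$ be cycles witnessing $d_G(a,b)=t$. Those that avoid $Z$ are also cycles of $G'$. If they all do, the first claim holds. Otherwise, let $Z_i$ and $Z_j$ be the first and last that meet $Z$. Then $d_{G'}(a',z)\le i$ and $d_{G'}(z,b')\le t-j+1$. The sum is at most $t+1$.

For the second claim, take $K=K'$ if $z$ is not in $K'$. Otherwise, replace $z$ by the cycle $Z$, and each edge at $z$ by one edge of $G$ it comes from. The result is a connector of $a,b$ with $|Z|$ more edges and $|Z|-1$ more nodes. □

**Lemma 14** *For every $k\ge2$, a sufficient set with at most $h(\Pi)+2f/k$ clauses can be found in time $2^{O(k)}m^{O(1)}$. If $D$ has no cycle longer than $k$, the set has exactly $h(\Pi)$ clauses.*

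*Proof.* Consider a sink component $S$ of $D$. While the current graph on $S$ has a cycle longer than $k$, contract one. Each contraction removes at least $k$ nodes, so the number $q$ of contractions is at most $|S|/k$.

All cycles of the final graph have length at most $k$. Property 5 therefore determines exactly which pairs of its nodes lie on a common cycle. Breadth-first search on these pairs gives all its cycle distances, with witnessing cycles.

Let $a,b\in S$. By the first part of Lemma 13, their images in the final graph are at distance at most $d(a,b)+q$. Build a connector of the images by Lemma 11, and undo the contractions using the second part of Lemma 13. This gives a connector $K$ of $a,b$ with

$$\mu(K)\le d(a,b)+2q\le d(a,b)+2|S|/k.$$

Do this for each of the $O(m^2)$ clashes $C$ inside $S$, and keep one minimizing $\mu(K)+|C|$. Extend the choices for all sink components to a skeleton. By Lemmas 6 and 12, its size exceeds $h(\Pi)$ by at most $\sum_S2|S|/k\le2f/k$. If no cycle of $D$ is longer than $k$, then $q=0$ in every component and there is no excess. □

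The next theorem covers the formulae without cycles of free literals, and also allows very short such cycles.

**Theorem 5** *Let $\Pi$ be a consistent 2CNF formula with no cycle of more than three free literals. For every $k\ge2$, an I.E.S. of size at most*

$$\mathrm{opt}(\Pi)+2f/k\ \le\ (1+2/k)\,\mathrm{opt}(\Pi)$$

*can be found in time $2^{O(k)}m^{O(1)}$. It is a smallest I.E.S. if no cycle of failed literals is longer than $k$.*

*Proof.* A smallest strongly connected spanning subgraph can be found in polynomial time when all cycles have length at most three [KRY96]. Take one for every block, one clause of every essential bundle, and the set of Lemma 14. The bounds follow from (1) and from $f\le h(\Pi)\le\mathrm{opt}(\Pi)$. □

Taking $k=\lceil2/\varepsilon\rceil$ gives the approximation scheme. Taking $k=\Theta(\log n)$ gives a polynomial algorithm with additive error $O(n/\log n)$, which is exact when the cycles of failed literals have length at most $k$. Repeating a variant of the reduction of [Lib08, Theorem 6] shows that, in both statements, $\log n$ cannot be replaced by a power of $n$ unless P = NP.

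**Theorem 6** *For every fixed $\varepsilon>0$, finding an I.E.S. of size at most $\mathrm{opt}(\Pi)+n^{1-\varepsilon}$ is NP-hard. This holds for consistent 2CNF formulae with no free literal and no cycle longer than $n^\varepsilon$.*

*Proof.* We decide whether two distinct nodes $a,b$ of a graph lie on a common cycle. If they are in different components, they do not. Otherwise, restrict the graph to their component, and let $s$ be its number of nodes.

Take a clause $\neg x\vee y$ for each edge $x\to y$, together with $\neg a\vee\neg b$. The only model makes all variables false. The only clash is the last clause, so by Lemma 12 the optimum is $s+d(a,b)$.

Fix an integer $c>1/\varepsilon$, and let $\Pi$ consist of $t=s^c$ copies of this formula over disjoint variables. Then $n=s^{c+1}$, so $s<n^\varepsilon$ and $t>n^{1-\varepsilon}$. The optimum is $t(s+1)$ if the cycle exists, and at least $t(s+2)$ otherwise. An I.E.S. with error less than $t$ distinguishes these cases. □

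### 5.3 Size of I.E.S.: Arbitrary Consistent 2CNF Formulae

Only the blocks remain as an obstacle to approximation.

**Theorem 7** *Let $\rho>1$ be a constant. The smallest I.E.S. of a consistent 2CNF formula can be approximated within $\rho$ in polynomial time if and only if the smallest strongly connected spanning subgraph of a strongly connected graph can.*

*Proof.* Apply the graph algorithm to every block. Add one clause of each essential bundle, and the set of Lemma 14 for a constant $k\ge\max\{2,2/(\rho-1)\}$. The result is equivalent to $\Pi$. Since $f\le h(\Pi)$, its size is at most

$$\beta+\rho\sum_B\sigma(B)+h(\Pi)+(\rho-1)f\ \le\ \rho\cdot\mathrm{opt}(\Pi).$$

The converse uses the encoding of [Lib08, Theorem 7], with a clause $\neg x\vee y$ for each edge $x\to y$. All literals are free. By Lemma 4, the equivalent subsets are the strongly connected spanning subgraphs. □

The graph problem has a polynomial $3/2$-approximation [Vet01, BDK09], and has no polynomial approximation scheme unless P = NP [KRY95].

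**Corollary 2** *The smallest I.E.S. of a consistent 2CNF formula can be approximated within $3/2$ in polynomial time. Unless P = NP, the approximation scheme of Theorem 5 does not extend to all consistent 2CNF formulae.*

Every better ratio for the graph problem carries over by Theorem 7. Additive guarantees can be combined with Lemma 14 in the same way. For example, Hajiaghayi and Yun [HY26] find in polynomial time a strongly connected spanning subgraph with at most $s/2$ edges more than the optimum, where $s$ is the number of nodes. The blocks have $n-f$ nodes in total, so $k=4$ gives an I.E.S. of size at most $\mathrm{opt}(\Pi)+n/2$.

## A Notations

| Symbol | Meaning |
|---|---|
| $G(\Pi)$ | implication graph |
| $F$, $f$ | failed literals and their number |
| $\Pi_0$ | clauses of free literals |
| $D(H)$, $D$ | graph of the links of $H$, graph of all links |
| $X_e$ | nodes of a component reachable from the tail of $e$ without $e$ |
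| $\mu(K)$ | edges of $K$, minus nodes of $K$, plus one |
| $d(a,b)$ | cycle distance |
| $\beta$ | number of essential bundles |
| $\sigma(B)$ | least size of a strongly connected spanning subgraph of $B$ |
| $h(\Pi)$, $\mathrm{opt}(\Pi)$ | least size of a sufficient set, least size of an I.E.S. |
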